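# On the decidability of robust implementation of hybrid control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid control system with overlapping flow and jump sets must be made deterministic before it is used, and the resulting implementation may be sensitive to arbitrarily small noise. This work asks whether one can decide if some implementation is robust at every point of a given compact set of initial conditions. The systems considered have a constant flow map, an affine jump map, rational polyhedral flow and jump sets that cover the state space, and a polyhedral set of initial conditions on which a timer starts at zero. If solutions jump at most once, the question is decidable, in polynomial time for each fixed state dimension. If they jump at most twice, it is undecidable. This holds already in $\mathbb R^5$, with bounded jump times, with the jump set as the only input, and with a robust implementation available near every initial condition. Moreover, when a robust implementation of such a two-jump system exists, the noise level that can be tolerated for a fixed accuracy has no computable positive lower bound.

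*Notation*: $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ its closed unit ball, while $d$ denotes distance in the maximum norm. The closure and interior of $S$ are $\overline S$ and $\operatorname{int}S$. A set is *polyhedral* if it is a finite Boolean combination of half-spaces with rational coefficients. The interval $[0,\infty]$ has its usual compact topology.

## 1. INTRODUCTION

In the hybrid inclusions framework [1], a hybrid system $\mathcal H=(\mathcal C,f,\mathcal D,g)$ on $\mathbb R^n$ is written as

$$
\mathcal H:\ \begin{cases}\dot x=f(x), & x\in\mathcal C,\\ x^+=g(x), & x\in\mathcal D.\end{cases}\tag{1}
$$

Under mild regularity conditions, each slightly perturbed solution stays close to some unperturbed one [1, 2]. A controller, however, runs only one of the unperturbed solutions. Baños, Davó and Cánovas [3] formalized this choice as an *implementation*, and gave two robust systems with no robust implementation. They also proposed a sufficient condition, strong robustness, for the robustness of the jumping-first and flowing-first implementations.

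A system may have a robust implementation that is neither of these two (see Section 3.2). This leads to the question studied here: *given $\mathcal H$ and a compact set $K$, can one decide whether $\mathcal H$ has an implementation that is robust at every point of $K$?*

We answer it for the polyhedral systems with constant flow of Definition 2.5, where the answer depends sharply on the number of jumps. With one jump there is a decision procedure, which takes polynomial time in fixed dimension (Theorem 3.2). With two jumps there is none, even for three integrators supervised by a controller with two states (Theorem 4.1). Unlike the grazing and unobservability in the examples of [3], the obstruction cannot be seen near any single initial condition.

The closest work on hybrid systems concerns dependence on initial conditions. Broucke and Arapostathis [4] give sufficient conditions for continuous selections of trajectories. Cai, Goebel and Teel [5], and Altın and Sanfelice [6], study when every solution can be approximated from nearby initial points. To our knowledge, the decidability of the existence of a robust implementation has not been addressed. The classical undecidability results for hybrid automata [7], including robust versions [8], simulate machines by means of unboundedly many jumps. For the systems used here, reachability and the robustness of a given polyhedral implementation are both decidable.

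Our negative result is closer in spirit to the undecidability of extending continuous maps, which Čadek et al. [9] derived from Hilbert's tenth problem. Franek and Krčál [10] applied it to robust solvability of systems of equations, a problem that remains decidable for maps into the plane. Two jump times also give only a map into the plane. Open planar sets have free fundamental groups, and equations in free groups are decidable [11]. The additional ingredient here is that the forbidden pairs of jump times vary with the initial condition. This allows us to impose the exponent-sum constraints that Büchi and Senger [12], and Ciobanu and Garreta [13], used to encode multiplication.

Section 2 fixes the definitions and a robustness criterion. Sections 3 and 4 treat one and two jumps, respectively. The appendices contain the solution concept, the proof of the criterion, and the results taken from the literature.

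## 2. Preliminaries and background

Throughout, $f\equiv v$ is constant, $g$ is continuous, $\mathcal C$ and $\mathcal D$ are closed, and $\mathcal C\cup\mathcal D=\mathbb R^n$. Solutions are understood as in [3] (see Appendix A). From any point it is possible to jump or to flow, so maximal solutions are complete.

**Definition 2.1** (Implementation, after [3]) *A system $\mathcal H^I=(\mathcal C_I,f,\mathcal D_I,g)$ with $\mathcal C_I\cup\mathcal D_I=\mathbb R^n$ is an implementation of $\mathcal H$ if it has exactly one maximal solution $\phi_\xi$ from each $\xi\in\mathbb R^n$, and $\phi_\xi$ is a maximal solution to $\mathcal H$.*

As in the implementations constructed in [3], the maps $f$ and $g$ are retained. No regularity is required of $\mathcal C_I$ and $\mathcal D_I$. We write $t_j(\xi)$ for the time of the $j$-th jump of $\phi_\xi$, with $t_0=0$, and $t_j=\infty$ if that jump does not occur.

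The solution from a point outside $\mathcal C$ must begin with a jump, and by uniqueness so must the solution from a point of $\mathcal D_I$. Hence

$$
\mathbb R^n\setminus\mathcal C\subset\mathcal D_I\subset\mathcal D.\tag{2}
$$

Conversely, each closed set $\mathcal D'$ with $\mathbb R^n\setminus\mathcal C\subset\mathcal D'\subset\mathcal D$ gives an implementation

$$
\mathcal H[\mathcal D']=(\mathbb R^n\setminus\mathcal D',f,\mathcal D',g).
$$

A *$\delta$-solution* to $\mathcal H^I$ is a hybrid arc $\psi$ that, for some measurable $e_1,e_2,e_3:\operatorname{dom}\psi\to\delta\mathbb B$, solves

$$
\begin{cases}\dot x=f(x+e_1)+e_2, & x+e_1\in\mathcal C_I,\\ x^+=g(x+e_1)+e_3, & x+e_1\in\mathcal D_I.\end{cases}
$$

This is the model used in [3] for measurement noise and actuator disturbances.

**Definition 2.2** (Robustness on a set) *Let $K$ be compact. A number $\delta>0$ is a margin of $\mathcal H^I$ on $K$ for $(T,J,\varepsilon)$ if, for each $\xi\in K$, every $\delta$-solution starting in $\xi+\delta\mathbb B$ is $(T,J,\varepsilon)$-close to some solution to $\mathcal H^I$ from $\xi$, not necessarily maximal. The implementation is robust on $K$ if it has a margin for all $T\ge0$, $J\in\mathbb N$ and $\varepsilon>0$.*

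For $K=\{\xi\}$ this is the property in [3, Def. 2.1]. For larger $K$, that definition allows the comparison solution to start at another point of $K$. We require it to start at $\xi$, as is done in the examples of [3] and in its definition of strong robustness. As in [3, Def. 2.1], completeness of perturbed solutions is not required; see [14] for that issue.

The next criterion is a version, for constant flows, of the known relation between vanishing noise and Krasovskii solutions [1, 15]. A direct proof is given in Appendix B.

**Proposition 2.3** *For an implementation $\mathcal H^I$ and a compact set $K$, the following are equivalent:*

*(a) $\mathcal H^I$ is robust on $K$.*

*(b) $\mathcal H^I$ is robust on $\{\xi\}$ for every $\xi\in K$.*

*(c) For every $\xi\in K$:*

- *(R1) $\phi_\xi(t,j)\notin\overline{\mathcal D_I}$ whenever $t_j(\xi)\le t<t_{j+1}(\xi)$;*
- *(R2) if $\phi_\xi$ jumps from $x$, then $x+hv\notin\overline{\mathcal C_I}$ for arbitrarily small $h>0$.*

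For $\mathcal H[\mathcal D']$, condition (R1) always holds, and (R2) says that $x+hv\in\operatorname{int}\mathcal D'$ for arbitrarily small $h>0$.

**Lemma 2.4** *Let $\delta$ be a margin on $K$ for $(T,J,\varepsilon)$. If $\xi,\xi'\in K$, $\|\xi-\xi'\|\le\delta$ and $j\le J$, then*

$$
\big|\min\{t_j(\xi),T\}-\min\{t_j(\xi'),T\}\big|\le\varepsilon.\tag{3}
$$

*In particular, robustness on $K$ makes each $t_j:K\to[0,\infty]$ continuous.*

**Proof.** The arc $\phi_{\xi'}$ is a $\delta$-solution starting in $\xi+\delta\mathbb B$. If $t_j(\xi')\le T$, closeness at $(t_j(\xi'),j)$ gives $t_j(\xi)<t_j(\xi')+\varepsilon$. So in all cases $\min\{t_j(\xi),T\}\le\min\{t_j(\xi'),T\}+\varepsilon$. Now exchange $\xi$ and $\xi'$. $\Box$

**Definition 2.5** (Polyhedral instance) *A pair $(\mathcal H,K)$ is a polyhedral instance if $v$ is rational with $v_n=1$, $g$ is affine with rational coefficients, $\mathcal C$ and $\mathcal D$ are polyhedral, and $K$ is a compact polyhedral subset of $\{x_n=0\}$. It is a $J$-jump instance if no solution to $\mathcal H$ from $K$ has more than $J$ jumps.*

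Thus $x_n$ is a timer that starts at zero, as in the reset control example of [3].

## 3. Systems with one jump

### 3.1. Admissible jump times

For $\xi\in K$, let $A(\xi)$ be the set of $t\in[0,\infty]$ such that

- $\xi+rv\in\operatorname{int}\mathcal C$ for $0\le r<t$, and
- if $t<\infty$, then $\xi+(t+h)v\in\operatorname{int}\mathcal D$ for arbitrarily small $h>0$.

**Proposition 3.1** *A one-jump polyhedral instance has an implementation that is robust on $K$ if and only if there is a continuous $\theta:K\to[0,\infty]$ with $\theta(\xi)\in A(\xi)$ for all $\xi\in K$.*

**Proof.** Let $\mathcal H^I$ be robust on $K$. By (2), the complement of $\overline{\mathcal D_I}$ lies in $\operatorname{int}\mathcal C$, and the complement of $\overline{\mathcal C_I}$ lies in $\operatorname{int}\mathcal D$. So (R1) and (R2) give $t_1(\xi)\in A(\xi)$, and $t_1$ is continuous by Lemma 2.4.

Conversely, extend $\theta$ continuously to $\{x_n=0\}$ by Tietze's theorem, and put

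$$
\mathcal D'=\overline{\mathbb R^n\setminus\mathcal C}\ \cup\ \{x\in\mathcal D:\ x_n\ge\theta(x-x_nv)\}.
$$

This set is closed and lies between $\mathbb R^n\setminus\mathcal C$ and $\mathcal D$. For $\xi\in K$, the points $\xi+rv$ with $0\le r<\theta(\xi)$ are outside $\mathcal D'$. If $\theta(\xi)<\infty$, then $\xi+(\theta(\xi)+h)v\in\operatorname{int}\mathcal D'$ for arbitrarily small $h>0$. In that case the solution to $\mathcal H[\mathcal D']$ jumps at time $\theta(\xi)$, and (R2) holds there. No other jump is possible, so Proposition 2.3 applies. $\Box$

### 3.2. A simple example

Take $x=(p,s)$, $v=(0,1)$, $g(p,s)=(p,10)$, $K=[-1,1]\times\{0\}$, and

$$
\mathcal C=\mathbb R^2\setminus\big(\{p<-\tfrac12,\ 2<s<3\}\cup\{p>\tfrac12,\ 7<s<8\}\big),
$$

$$
\mathcal D=\{p\le\tfrac14,\ 1\le s\le4\}\cup\{p\ge-\tfrac14,\ 6\le s\le9\}.
$$

Here $A(-1,0)=[1,2]$ and $A(1,0)=[6,7]$, while $5$ belongs to no $A(\xi)$. So no implementation is robust on $K$.

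Now add the rectangle $\{|p|\le\frac14,\ 1\le s\le9\}$ to $\mathcal D$. The continuous function equal to $3/2$ for $p\le-1/8$, equal to $13/2$ for $p\ge1/8$, and affine in between, satisfies Proposition 3.1. A robust implementation therefore exists. The jumping-first and flowing-first implementations are not robust on $K$, since their jump times are discontinuous at $p=1/4$ and $p=-1/2$, respectively.

### 3.3. A decision procedure

**Theorem 3.2** *It is decidable whether a one-jump polyhedral instance has an implementation that is robust on $K$. For each fixed $n$, it is decidable in polynomial time.*

**Proof.** Identify $[0,\infty]$ with $[0,1]$ through $t\mapsto t/(1+t)$. The graph of $A$ is then given by a first-order formula over the reals. Compute a cylindrical decomposition adapted to $K$ and to this graph (Appendix C). It partitions $K$ into connected cells $c$. Over each cell, the connected components of $A(\xi)$ are intervals

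$$
A_{c,1}(\xi)<\dots<A_{c,m_c}(\xi),
$$

whose number is constant and whose endpoints are continuous on $c$. If some $m_c=0$, the answer is no.

Consecutive components are separated by the graph of a continuous function on $c$ that avoids $A$. A continuous selection of $A$ therefore uses a single index $i_c$ on each cell. Call a choice of indices $(i_c)$ *feasible* if some continuous selection uses it.

*Testing a choice.* Let $I(\xi)=A_{c,i_c}(\xi)$ for $\xi\in c$, with endpoints $\lambda(\xi)\le\mu(\xi)$. Let $\lambda^*\ge\lambda$ be the upper semicontinuous envelope of $\lambda$, and $\mu_*\le\mu$ the lower semicontinuous envelope of $\mu$. We claim that the choice is feasible if and only if

$$
I(\xi)\cap\{t:\lambda^*(\xi)\le t\le\mu_*(\xi)\}\ne\varnothing\quad\text{for all }\xi\in K.\tag{4}
$$

A continuous selection of $I$ takes its values in the set (4), which proves necessity. If (4) holds, Michael's insertion theorem gives a continuous $\theta$ with $\lambda^*\le\theta\le\mu_*$, both inequalities being strict wherever $\lambda^*<\mu_*$. At those points $\lambda<\theta<\mu$, so $\theta\in I$. At the remaining points, $\theta\in I$ by (4).

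*Reduction to pairs of cells.* Define subsets of $[0,1]$ by

$$
U_{c,i}(\xi)=\begin{cases}\{t:\ t\ge t'\text{ for some }t'\in A_{c,i}(\xi)\}, & \xi\in c,\\[2pt] \{t:\ t\ge\limsup_{\eta\to\xi,\ \eta\in c}\ \inf A_{c,i}(\eta)\}, & \xi\in\overline c\setminus c,\\[2pt] [0,1], & \xi\notin\overline c.\end{cases}
$$

Define $V_{c,i}(\xi)$ in the same way, with $\le$, $\liminf$ and $\sup$. The set in (4) is the intersection of all the sets $U_{c,i_c}(\xi)$ and $V_{c,i_c}(\xi)$. For fixed $\xi$, the sets $U$ are totally ordered by inclusion, and so are the sets $V$. Hence (4) holds if and only if every ordered pair of cells $(c,c')$ satisfies

$$
U_{c,i_c}(\xi)\cap V_{c',i_{c'}}(\xi)\ne\varnothing\quad\text{for all }\xi\in K.\tag{5}
$$

*Searching for a choice.* The set $U_{c,i}$ shrinks and the set $V_{c,i}$ grows as $i$ increases. We can therefore use the standard propagation for ordered constraints [16]. Start with $i_c=1$ for all $c$. If every pair satisfies (5), answer yes. Otherwise take a pair $(c,c')$ that fails, increase $i_{c'}$ by one, and repeat. Answer no if some $i_{c'}$ exceeds $m_{c'}$.

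Every feasible choice $(i^*_c)$ satisfies $i_c^*\ge i_c$ for all $c$ throughout the run. Indeed, if $(c,c')$ fails for the current choice, it also fails for any choice with $i_c^*\ge i_c$ and $i_{c'}^*=i_{c'}$. So both answers are correct, and Proposition 3.1 turns them into answers about implementations.

There are at most $\sum_cm_c$ increments. For fixed $n$, the decomposition has polynomial size, and each test (5) is a sentence of polynomial length in a bounded number of variables. The total time is then polynomial. $\Box$

## 4. Systems with two jumps

### 4.1. A hybrid control system

Consider the plant $\dot p=u$, $p\in\mathbb R^3$, and a controller with output $u=0$. The controller has a timer $s$ and a register $\ell$ that stores the time of the last jump. The closed loop has state $(p,\ell,s)\in\mathbb R^5$, and

$$
f(p,\ell,s)=(0,0,1),\qquad g(p,\ell,s)=(p,s,s),\qquad K=[-1,1]^3\times\{(0,0)\}.\tag{6}
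$$

Its flow set is

$$
\mathcal C=\mathbb R^5\setminus(B_1\cup B_2),\qquad
\begin{aligned}B_1&=\{p_1<-\tfrac12,\ |\ell|<1,\ 16<s<17\},\\ B_2&=\{p_1<-\tfrac12,\ 4<\ell<19,\ 36<s<37\}.\end{aligned}\tag{7}
$$

Only the jump set will vary.

A *Diophantine system* $\mathcal E$ has integer unknowns $z_1,\dots,z_r$. It consists of the equation $z_1=1$ and finitely many equations $z_i+z_j=z_k$ and $z_iz_j=z_k$. Solvability of such systems is undecidable (Appendix C).

A *selection* is any rule that assigns to each $\xi\in K$ a maximal solution to $\mathcal H$ from $\xi$. It has *resolution* $\delta>0$ if its jump times satisfy (3) with $T=40$, $\varepsilon=1/4$ and $j=1,2$ whenever $\|\xi-\xi'\|\le\delta$. By Lemma 2.4, an implementation with margin $\delta$ for $(40,2,1/4)$ gives a selection with resolution $\delta$.

**Theorem 4.1** *From a Diophantine system $\mathcal E$ one can compute a closed polyhedral set $\mathcal D$ such that the system $\mathcal H_{\mathcal E}=(\mathcal C,f,\mathcal D,g)$, with the fixed data (6)–(7), has the following properties.*

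1. *$\operatorname{int}\mathcal C\cup\operatorname{int}\mathcal D=\mathbb R^5$. No solution has more than two jumps, and solutions from $K$ do not jump after time $38$.*
2. *Every point of $K$ has a compact neighborhood in $K$ on which some implementation is robust.*
3. *If $\mathcal E$ is solvable, then some implementation with polyhedral flow and jump sets is robust on $K$.*
4. *If some selection has resolution $\delta$, then $\mathcal E$ has a solution with $|z_i|\le1+1/\delta$ for all $i$.*

*Consequently, $\mathcal H_{\mathcal E}$ has an implementation that is robust on $K$ if and only if $\mathcal E$ is solvable. The existence of such an implementation is undecidable for two-jump polyhedral instances in $\mathbb R^5$.*

The proof regards the two jump times as a point of a plane with two punctures. As the initial condition moves along a segment, this point traces a word in a free group. The jump set will impose equations on these words.

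### 4.2. Equations in a free group

Let $F$ be the free group on $a,b$. For $w\in F$, let $|w|_a$ and $|w|_b$ be the exponent sums of $a$ and $b$. An *ordered system* has unknowns $w_1,\dots,w_m\in F$, the constraint $w_1=ab$, and equations numbered $\nu=1,\dots,N$. Equation $\nu$ involves a product $\Pi_\nu=\prod_{i\in S_\nu}w_i$, taken in increasing order over a set $S_\nu\subset\{1,\dots,m\}$. It has one of three types:

$$
\text{(0)}\ \ \Pi_\nu=1,\qquad\text{(a)}\ \ |\Pi_\nu|_a=0,\qquad\text{(b)}\ \ |\Pi_\nu|_b=0.
$$

The following lemma adapts the encoding of [12, 13] to this form.

**Lemma 4.2** *From $\mathcal E$ one can compute an ordered system, with $m\ge r$, that is solvable if $\mathcal E$ is. For each of its solutions, the numbers $z_i=|w_i|_a$, $i\le r$, solve $\mathcal E$.*

**Proof.** First allow arbitrary words in the unknowns and their inverses. Commuting elements of $F$ are powers of a common element, so

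$$
xyx^{-1}y^{-1}=1\quad\Longrightarrow\quad|x|_a|y|_b=|x|_b|y|_a.\tag{8}
$$

For each $i\le r$, require that $w_i$ commute with $w_1=ab$. By (8), this forces $|w_i|_a=|w_i|_b=:z_i$, and $z_1=1$. For an equation $z_i+z_j=z_k$, impose $|w_iw_jw_k^{-1}|_a=0$. For an equation $z_iz_j=z_k$, introduce two new unknowns $x,y$, require that they commute, and impose

$$
|xw_i^{-1}|_a=0,\quad|xw_1^{-1}|_b=0,\quad|yw_k^{-1}|_a=0,\quad|yw_j^{-1}|_b=0.
$$

Then (8) reads $z_iz_j=z_k$. Conversely, a solution of $\mathcal E$ gives the solution $w_i=(ab)^{z_i}$, $x=a^{z_i}b$, $y=x^{z_j}$.

To order the equations, process the letters of each word from left to right, giving each new unknown the next unused index. Replace a letter $w^{-1}$ by a new unknown $w'$, and add the equation $ww'=1$. Replace a letter $w$ by $w''$, where $w'$ and $w''$ are new, and add $ww'=1$ and $w'w''=1$. All resulting equations are ordered, and the solutions correspond. $\Box$

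### 4.3. Maps that avoid obstacles

Fix the ordered system of Lemma 4.2. We construct a polyhedron in $\mathbb R^3$ made of a wall, which carries the unknowns, and one shelf for each equation. Put

$$
L=4m+1,\qquad E_i=[4i-3,4i]\ \ (1\le i\le m),\qquad G=\bigcup_{i=0}^m[4i,4i+1].
$$

The *wall* is $W=[0,L]\times\{0\}\times[0,N]$. *Shelf $\nu$* is $\Sigma_\nu\times\{\nu\}$, where

$$
\Sigma_\nu=\big([0,L]\times[0,2]\big)\setminus\bigcup_{i\notin S_\nu}\big(\operatorname{int}E_i\times[0,1)\big).
$$

The set $\Sigma_\nu$ is a rectangle with a notch at each unknown that does not occur in equation $\nu$. It is a closed topological disc. Its boundary, followed counterclockwise from the origin, runs through the segments $E_i\times\{0\}$, $i\in S_\nu$, in increasing order. Let $\Gamma_\nu$ be this boundary with the relative interiors of those segments removed. The shelves are pairwise disjoint, and shelf $\nu$ meets the wall in $(G\cup\bigcup_{i\in S_\nu}E_i)\times\{0\}\times\{\nu\}$.

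In the plane with coordinates $y=(y_1,y_2)$, let $P_a=(2,0)$ and $P_b=(-2,0)$. Six sets $X_\alpha\subset\mathbb R^3$ and six obstacles $Z_\alpha\subset\mathbb R^2$ are defined as follows.

| $\alpha$ | $X_\alpha$ | $Z_\alpha$ |
|---|---|---|
| 1 | $(G\times\{0\}\times[0,N])\cup\bigcup_\nu(\Gamma_\nu\times\{\nu\})$ | $\{y_2\ge0\}$ |
| 2 | $[1,2]\times\{(0,0)\}$ | $\{y_1\le2\}$ |
| 3 | $[2,3]\times\{(0,0)\}$ | $\{y_2\le0\}$ |
| 4 | $[3,4]\times\{(0,0)\}$ | $\{y_1\ge-2\}$ |
| 5 | $W$ and the shelves of types (0) and (a) | $\{P_a\}$ |
| 6 | $W$ and the shelves of types (0) and (b) | $\{P_b\}$ |

Each $X_\alpha$ is a union of closed faces of the unit grid. Their union $X$ consists of the wall and all the shelves.

Let $\Omega=\mathbb R^2\setminus\{P_a,P_b\}$, $\Lambda=\{y_2<0\}$ and $o=(0,-2)$. Consider the squares $Q_a=[0,4]\times[-2,2]$ and $Q_b=[-4,0]\times[-2,2]$, and put $Q=Q_a\cup Q_b$. The graph $\Theta=\partial Q_a\cup\partial Q_b$ is a deformation retract of $\Omega$. We identify $\pi_1(\Omega,o)=\pi_1(\Theta,o)$ with $F$, letting $a$ and $b$ be the counterclockwise boundaries of $Q_a$ and $Q_b$. The counterclockwise boundary of $Q$ is then $ab$.

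A path in $\Omega$ with both ends in the convex set $\Lambda$ *represents* an element of $F$, obtained by joining its ends to $o$ within $\Lambda$. This element is unchanged by homotopies in $\Omega$ that keep the ends in $\Lambda$. It is multiplicative under concatenation, and it is trivial for paths inside $\Lambda$.

Let $\gamma_1:E_1\to\Theta$ take the values $(4,-2),(4,2),(-4,2),(-4,-2)$ at $1,2,3,4$, and be affine in between. It represents $ab$.

**Lemma 4.3** *Let $\sigma:X\to\mathbb R^2$ be continuous, with $\sigma(X_\alpha)\cap Z_\alpha=\varnothing$ for all $\alpha$. Then the elements $w_i$ represented by $\sigma$ on $E_i\times\{(0,0)\}$ solve the ordered system.*

**Proof.** We have $\sigma(W)\subset\Omega$ and $\sigma(X_1)\subset\Lambda$. Sliding up the wall shows that $\sigma$ represents $w_i$ on $E_i\times\{0\}\times\{h\}$ for every $h\in[0,N]$.

Consider the straight-line homotopy from $\sigma(\cdot,0,0)|_{E_1}$ to $\gamma_1$. On $[1,2]$, $[2,3]$ and $[3,4]$ it stays in the half-planes $\{y_1>2\}$, $\{y_2>0\}$ and $\{y_1<-2\}$, respectively. These lie in $\Omega$, and the ends stay in $\Lambda$. So $w_1=ab$.

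Since $\Gamma_\nu\times\{\nu\}$ is mapped into $\Lambda$, the boundary of shelf $\nu$ represents $\Pi_\nu$. The shelf contracts this loop in $\Omega$, in $\mathbb R^2\setminus\{P_a\}$ or in $\mathbb R^2\setminus\{P_b\}$, according as its type is (0), (a) or (b). The winding numbers of the loop about $P_a$ and $P_b$ are $|\Pi_\nu|_a$ and $|\Pi_\nu|_b$. So equation $\nu$ holds. $\Box$

The converse holds with clearances that do not depend on the solution. This is what makes the jump set computable from $\mathcal E$.

**Lemma 4.4** *If the ordered system is solvable, there is a continuous $\sigma:\mathbb R^3\to Q$ such that, for all $q$ and $\alpha$,*

$$
d(q,X_\alpha)\le\tfrac13\quad\Longrightarrow\quad d(\sigma(q),Z_\alpha)\ge2.\tag{9}
$$

**Proof.** Let $(w_i)$ be a solution. Choose a path $\gamma:[0,L]\to\Theta$ that equals $\gamma_1$ on $E_1$, is a loop at $o$ representing $w_i$ on $E_i$ for $i\ge2$, and maps $G$ into the bottom side of $Q$. Put $\sigma_0(q)=\gamma(q_1)$ on the wall. Extend $\sigma_0$ over each $\Gamma_\nu\times\{\nu\}$ with values in the bottom side of $Q$, which is convex.

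The boundary of shelf $\nu$ is now mapped to a loop in $\Theta$ representing $\Pi_\nu$. The inclusion of $\Theta$ in $\Theta\cup Q_b$ induces $|\cdot|_a$ on fundamental groups, and its inclusion in $\Theta\cup Q_a$ induces $|\cdot|_b$. So the loop is contractible in $\Theta$, in $\Theta\cup Q_b$ or in $\Theta\cup Q_a$, according as the type is (0), (a) or (b). Extend $\sigma_0$ over the shelf with values in that set.

The sets $X_1,\dots,X_4$ are mapped into the bottom, right, top and left sides of $Q$. Also, $X_5$ is mapped into $\Theta\cup Q_b$ and $X_6$ into $\Theta\cup Q_a$. Therefore $d(\sigma_0(q),Z_\alpha)\ge2$ for $q\in X_\alpha$. Extend $\sigma_0$ to a continuous map $\mathbb R^3\to Q$ by Tietze's theorem.

Finally, let $\rho:\mathbb R\to\mathbb R$ be continuous, nondecreasing, and equal to $k$ on $[k-\frac13,k+\frac13]$ for each integer $k$. Applied to each coordinate, $\rho$ sends every point within distance $1/3$ of a grid face into that face. Hence $\sigma(q)=\sigma_0(\rho(q_1),\rho(q_2),\rho(q_3))$ satisfies (9). $\Box$

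### 4.4. The jump set

Let $M=\max\{L,N\}\ge5$, so that $X\subset[0,M]^3$. Define the open polyhedral set

$$
O=\bigcup_{\alpha=1}^6\big\{(q,y)\in\mathbb R^3\times\mathbb R^2:\ d(q,X_\alpha)<\tfrac14,\ d(y,Z_\alpha)<1\big\}.
$$

The jump set is $\mathcal D=\mathcal D_1\cup\mathcal D_2$, where

$$
\begin{aligned}
\mathcal D_1&=\{|\ell|\le2,\ 5\le s\le18\},\\
\mathcal D_2&=\{3\le\ell\le20,\ 25\le s\le38,\ (Mp,\ell-10,s-30)\notin O\}.
\end{aligned}
$$

**Proof of Theorem 4.1.**

*Part 1.* Points of $O$ satisfy $q_1>-1/4$. It follows that $\overline{B_i}\subset\operatorname{int}\mathcal D_i$ for $i=1,2$, so the interiors of $\mathcal C$ and $\mathcal D$ cover $\mathbb R^5$. A jump from $\mathcal D_1$ sets $\ell\in[5,18]$, after which only a jump from $\mathcal D_2$ is possible. A jump from $\mathcal D_2$ sets $\ell\ge25$, after which no jump is possible. Along solutions from $K$ we have $s=t$, which bounds the jump times.

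*A family of implementations.* For a continuous $\beta:\mathbb R^3\to Q$, put

$$
\mathcal D_\beta=\big(\mathcal D_1\cap\{s\ge10+\beta_1(p)\}\big)\cup\big(\mathcal D_2\cap\{s\ge30+\beta_2(p)\}\big).
$$

The two thresholds lie in $[6,14]$ and $[28,32]$. So $\mathcal D_\beta$ is closed and contains $B_1\cup B_2$, and $\mathcal H[\mathcal D_\beta]$ is an implementation. Suppose that

$$
(Mp,\beta(p))\notin\overline O.\tag{10}
$$

Then the solution from $(p,0,0)$ jumps exactly at the times $10+\beta_1(p)$ and $30+\beta_2(p)$, from interior points of $\mathcal D_1$ and $\mathcal D_2$. The flow line through each of these points immediately enters $\operatorname{int}\mathcal D_\beta$. By Proposition 2.3, $\mathcal H[\mathcal D_\beta]$ is robust on every compact subset of $K$ on which (10) holds.

*Part 2.* Fix $p$. Since $d(X_1,X_3)\ge1$ and $d(X_2,X_4)\ge1$, the point $Mp$ is within distance $1/4$ of at most one set in each pair. Hence some corner of $Q$ is at distance at least $2$ from every $Z_\alpha$ with $d(Mp,X_\alpha)\le1/4$. Take $\beta$ constantly equal to this corner. Then (10) holds at $p$, and so also near $p$.

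*Part 3.* Take $\sigma$ from Lemmas 4.2 and 4.4. By interpolation on a fine rational triangulation, choose a rational piecewise affine $\beta:[-1,1]^3\to Q$ with $d(\beta(p),\sigma(Mp))\le1/2$. Extend it to $\mathbb R^3$ by composing with the coordinatewise projection onto the cube. By (9), $d(\beta(p),Z_\alpha)\ge3/2$ whenever $p\in[-1,1]^3$ and $d(Mp,X_\alpha)\le1/4$. So (10) holds on all of $K$, and $\mathcal D_\beta$ is polyhedral.

*Part 4.* Take a selection with resolution $\delta$. Finite jump times are at most $38$, so (3) with $T=40$ makes the number of jumps locally constant on $K$. Since $K$ is connected, this number is constant. For $p=(-1,0,0)$, the set $B_1$ forces a first jump at a time in $[5,16]$, and then $B_2$ forces a second one. All selected solutions therefore jump twice.

Put $y(p)=(t_1-10,t_2-30)$, where $t_1,t_2$ are the jump times from $(p,0,0)$. The second jump occurs from $(p,t_1,t_2)\in\mathcal D_2$. Hence

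$$
Mp\in X_\alpha\quad\Longrightarrow\quad d(y(p),Z_\alpha)\ge1.\tag{11}
$$

Cover $[-1,1]^3$ by finitely many open balls of radius $\delta$, with centers $p^k$ in the cube, and take a subordinate partition of unity $(\omega_k)$. The map $\tilde y=\sum_k\omega_k\,y(p^k)$ is continuous, and (3) gives $d(\tilde y(p),y(p))\le1/4$. By (11), the map $\sigma(q)=\tilde y(q/M)$ satisfies the hypothesis of Lemma 4.3. With Lemma 4.2, we obtain a solution $z_i=|w_i|_a$ of $\mathcal E$.

It remains to bound $z_i$. After scaling by $1/M$, the segment $E_i\times\{(0,0)\}$ has length less than $1$. Split it into $\lceil1/\delta\rceil$ pieces of length at most $\delta$. On a piece starting at $p$, the map $\tilde y$ stays within distance $1/2$ of $y(p)$. By (11), it thus stays in a square that misses $P_a$, and its argument about $P_a$ changes by less than $\pi$. Closing the path inside $\Lambda$ also changes the argument by less than $\pi$. Therefore

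$$
2\pi|z_i|<\pi\big(\lceil1/\delta\rceil+1\big),
$$

which gives $|z_i|\le1+1/\delta$.

The final assertion follows from parts 3 and 4, Lemma 2.4, and the undecidability of Diophantine systems. $\Box$

### 4.5. Consequences for controller design

**Corollary 4.5** *No algorithm assigns to each $\mathcal E$ a rational $\delta_{\mathcal E}>0$ with the following property: if $\mathcal H_{\mathcal E}$ has an implementation that is robust on $K$, then some implementation has margin $\delta_{\mathcal E}$ on $K$ for $(40,2,1/4)$.*

**Proof.** By parts 3 and 4 of Theorem 4.1, $\mathcal E$ would be solvable if and only if it had a solution with all $|z_i|\le1+1/\delta_{\mathcal E}$. A finite search would decide this. $\Box$

**Corollary 4.6** *Theorem 4.1 remains true if Definition 2.2 is restricted to exact initial states and to measurement noise on $p$ alone. It also remains true for exact initial states and actuator disturbances alone.*

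**Proof.** Restricting the perturbations preserves parts 2 and 3, so it suffices to recover (3). Let $\xi=(p,0,0)$ and $\xi'=(p',0,0)$ lie in $K$. With the constant measurement noise $p'-p$, the solution from $\xi$ jumps at the same times as $\phi_{\xi'}$. The same happens with the actuator disturbance equal to $p'-p$ on $[0,1]$ and zero afterwards, because $\{s<5\}\subset\mathcal C_I\setminus\mathcal D_I$ by (2). The proof of Lemma 2.4 uses only the jump times of the perturbed solution, so it applies in both cases. $\Box$

Part 4 of Theorem 4.1 concerns arbitrary selections. Thus, when $\mathcal E$ is unsolvable, adding memory to the controller does not help. No deterministic mechanism that produces maximal solutions to $\mathcal H_{\mathcal E}$ has a positive resolution, even for the fixed accuracy $1/4$.

Checking a proposed implementation, in contrast, is decidable. For a two-jump polyhedral instance and a closed polyhedral $\mathcal D'$, condition (R2) for $\mathcal H[\mathcal D']$ on $K$ is a first-order sentence over the reals. The systems $\mathcal H_{\mathcal E}$ that have a robust implementation can therefore be enumerated, while those that have none cannot. In particular, every sound and algorithmically checkable collection of obstructions misses some $\mathcal H_{\mathcal E}$ with no robust implementation.

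## 5. Conclusions

For polyhedral systems with constant flow and a timer that starts at zero, the existence of an implementation robust at every point of $K$ is decidable with one jump and undecidable with two. A single jump time ranges over an ordered set, which leads to a monotone algorithm. A pair of jump times can wind around obstacles, and the winding numbers encode integer arithmetic. As a result, for a class that contains the two-jump instances, no algorithmically checkable replacement for strong robustness can be both necessary and sufficient for the existence of a robust implementation.

The construction uses three plant coordinates. We do not know whether the two-jump problem for the dynamics (6) is decidable with two.

## Appendix A. Solutions and closeness

A hybrid arc $\phi$ is defined on a finite or infinite union of sets $I_j(\phi)\times\{j\}$, $j=0,1,\dots$. The $I_j(\phi)$ are consecutive intervals starting at time $0$, and all are compact except possibly the last. On each of them, $\phi(\cdot,j)$ is locally absolutely continuous. The arc solves (1) if:

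- $\dot\phi(t,j)=f(\phi(t,j))$ for almost all $t\in I_j$, and $\phi(t,j)\in\mathcal C$ for $\min I_j\le t<\sup I_j$;
- whenever $(t,j)$ and $(t,j+1)$ both lie in $\operatorname{dom}\phi$, we have $\phi(t,j)\in\mathcal D$ and $\phi(t,j+1)=g(\phi(t,j))$.

A solution is *maximal* if it has no proper extension, and *complete* if its domain is unbounded.

Two arcs $\phi,\psi$ are *$(T,J,\varepsilon)$-close* if each $(t,j)\in\operatorname{dom}\psi$ with $t\le T$ and $j\le J$ has a counterpart $(t',j)\in\operatorname{dom}\phi$ with $|t-t'|<\varepsilon$ and $\|\psi(t,j)-\phi(t',j)\|<\varepsilon$, and the same holds with the arcs exchanged.

## Appendix B. Proof of Proposition 2.3

Clearly (a) implies (b). Below, $t_j$ stands for $t_j(\xi)$. Every solution to $\mathcal H^I$ from $\xi$ is a restriction of $\phi_\xi$.

*(b) implies (c).* Suppose that (R1) fails at $(t,j)$. For any $\delta>0$, follow $\phi_\xi$ up to $(t,j)$, and choose $e_1(t,j)\in\delta\mathbb B$ so that a jump occurs. This gives a $\delta$-solution whose domain contains $(t,j+1)$. So there is no margin for $(t,j+1,\varepsilon)$ when $\varepsilon<t_{j+1}-t$.

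Suppose that (R2) fails at $x=\phi_\xi(t_{j+1},j)$. Then $x+hv\in\overline{\mathcal C_I}$ for all $h\in[0,h_0]$, for some $h_0>0$. For any $\delta>0$, there is a step function $\kappa:[0,h_0]\to\mathcal C_I$ with $\|\kappa(h)-x-hv\|\le\delta$. Follow $\phi_\xi$ up to $x$, and keep flowing with $e_1=\kappa(h)-x-hv$. This gives a $\delta$-solution whose domain contains $(t_{j+1}+h_0,j)$. So there is no margin for $(t_{j+1}+h_0,j,h_0)$.

*(c) implies (a).* Suppose that there is no margin for $(T,J,\varepsilon)$. Then there are $\delta_k\to0$, points $\xi_k\in K$, and $\delta_k$-solutions $\psi_k$ starting in $\xi_k+\delta_k\mathbb B$ that are not $(T,J,\varepsilon)$-close to any restriction of $\phi_{\xi_k}$. We may assume that $\xi_k\to\xi\in K$. For $t_j<\infty$ and $t\in\mathbb R$, put $\bar\phi_j(t)=\phi_\xi(t_j,j)+(t-t_j)v$.

Let $\chi_k$ be any sequence of $\delta_k$-solutions with $\chi_k(0,0)\to\xi$. We claim that for each $j$, along those $k$ for which $I_j(\chi_k)$ is nonempty:

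1. $\min I_j(\chi_k)\to t_j$ in $[0,\infty]$;
2. if $t_j<\infty$, then $\chi_k(\cdot,j)-\bar\phi_j\to0$ uniformly for $t\in I_j(\chi_k)$ in any bounded set;
3. $\limsup_k\,\sup I_j(\chi_k)\le t_{j+1}$.

Statements 1 and 2 hold for $j=0$, since $\|\dot\chi_k-v\|\le\delta_k$. Assume that they hold for $j$. Statement 3 is trivial if $t_{j+1}=\infty$. Otherwise, (R2) gives arbitrarily small $h>0$ with $\bar\phi_j(t_{j+1}+h)\notin\overline{\mathcal C_I}$. By 1 and 2, for large $k$ the $j$-th flow interval of $\chi_k$ cannot extend past time $t_{j+1}+h$. This proves 3.

Now consider the $k$ for which $\chi_k$ has a $(j+1)$-th jump. Any finite accumulation point $t$ of the times of these jumps satisfies $t\ge t_j$ and $\bar\phi_j(t)\in\overline{\mathcal D_I}$. So $t\ge t_{j+1}$ by (R1). Together with 3, this gives 1 for $j+1$. Continuity of $g$ and the bound on $\dot\chi_k-v$ then give 2 for $j+1$, and the claim follows by induction.

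Apply the claim to $\psi_k$ and to $\phi_{\xi_k}$. The latter arcs are complete, so 1 and 3 give $t_j(\xi_k)\to t_j$ for every $j$.

Let $i\le J$ be the largest index with $I_i(\psi_k)\ne\varnothing$ and $t_i<\infty$. Passing to a subsequence, assume that $i$ does not depend on $k$, and that $b_k=\sup I_i(\psi_k)$ converges. By 1 and 3, its limit lies in $[t_i,t_{i+1}]$. For large $k$, each interval $I_j(\psi_k)$ with $i<j\le J$ is empty or starts after $T$.

Restrict $\phi_{\xi_k}$ to $j\le i$ and $t\le\max\{b_k,t_i(\xi_k)\}$. For each $j\le i$, the $j$-th intervals of this restriction and of $\psi_k$ have left endpoints with the same finite limit, and right endpoints with the same limit in $[0,\infty]$. On these intervals both arcs approach $\bar\phi_j$, uniformly on bounded sets. They are therefore $(T,J,\varepsilon)$-close for large $k$, a contradiction. $\Box$

## Appendix C. Results taken from the literature

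*Cylindrical decomposition* [17]. First-order sentences over the reals with rational coefficients are decidable. Given such formulas defining finitely many subsets of $\mathbb R^k\times\mathbb R$, one can compute a partition of $\mathbb R^k$ into finitely many connected semialgebraic cells and, over each cell, finitely many strictly ordered continuous semialgebraic functions. Each given set is a union of graphs of these functions and of bands delimited by them. Both tasks, including the computation of formulas for the cells and functions, take polynomial time when the total number of variables is fixed.

*Michael's insertion theorem* [18]. Let $\lambda\le\mu$ be real functions on a metric space, with $\lambda$ upper semicontinuous and $\mu$ lower semicontinuous. Then there is a continuous $\theta$ with $\lambda\le\theta\le\mu$ everywhere, and $\lambda<\theta<\mu$ at every point where $\lambda<\mu$.

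*Hilbert's tenth problem* [19]. No algorithm decides whether a polynomial with integer coefficients has an integer zero. Introducing an unknown for each intermediate sum and product turns such a polynomial equation into a Diophantine system of the form used in Section 4.1.
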